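# Likelihood ratio tests up to perfect correlation for diffusion processes with nonsynchronous observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies likelihood ratio tests for the correlation $\rho$ of a two-dimensional diffusion with constant coefficients and nonsynchronous observations, without keeping $|\rho|$ away from one. For arbitrary observation times, local asymptotic normality holds if and only if an explicit effective sample size diverges, and a likelihood ratio test is then asymptotically optimal. We describe the effective sample size by a vibrating string whose masses are the reciprocal gaps between the two sets of observation times. The same string determines the limit experiment near $|\rho|=1$, where no asymptotically uniformly most powerful test exists. Under Poisson sampling with intensities of order $n$, the transition occurs at $1-|\rho|\asymp 1/(n^2\log n)$, which is also the exact detection boundary for departures from perfect correlation.

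## 1 Introduction

The prices of two assets are rarely recorded at the same instants, and inference on their dependence must take this into account. Hayashi and Yoshida [7] constructed a covariation estimator that needs no synchronization. Likelihood methods were developed by Ogihara and Yoshida [15] and Ogihara [13].

For testing, Choi, Hall and Schick [2] showed how local asymptotic normality (LAN) leads to asymptotically uniformly most powerful (AUMP) tests and to their invariant version (AUMPI). Ogihara and Ueno [14] proved that quasi-likelihood ratio tests for nonsynchronously observed diffusions are asymptotically chi-squared and AUMPI. They assume a uniformly elliptic diffusion matrix and laws of large numbers for a matrix $G$ that records the overlaps of the observation intervals. They also diagonalize $G$ to speed up computation.

Their simulation model $\mathrm dX^1=\sigma^{(1)}\mathrm dW^1+\sigma^{(3)}\mathrm dW^2$, $\mathrm dX^2=\sigma^{(2)}\mathrm dW^2$ is used to test $\sigma^{(3)}=0$, that is, independence. The opposite hypothesis $\sigma^{(1)}=0$ says that one factor drives both prices, and it is excluded by ellipticity. With synchronous data it can be decided without error. With nonsynchronous data it is a genuine testing problem. We therefore ask how close to $|\rho|=1$ the chi-squared limit and the optimality of the test survive, and what replaces them.

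Rank tests for synchronous observations are given by Jacod and Podolskij [9], Reiß and Winkelmann [16] and Steck [17]. For observations lagged by half a step, Djellout and Yang [4] note that the Hayashi–Yoshida correlation estimator still fluctuates at $\rho=1$. Boundary problems of a related form occur for variance components (Nyblom and Mäkeläinen [12], Crainiceanu and Ruppert [3], Ekvall and Bottai [5]) and for tests of cointegration (Jansson [10]). To our knowledge, the likelihood theory of nonsynchronous observations near $|\rho|=1$ has not been developed.

We obtain three results.

1. For every sequence of sampling schemes and correlations, we give a necessary and sufficient condition for LAN, under which a likelihood ratio test is AUMPI. For tests of a constant correlation, this removes the ellipticity and sampling assumptions of [14].
2. We compare the singular values of $G$ with the spectrum of a string. This yields the limit experiment at the boundary, the limit law of the test statistic, the power envelope, and the nonexistence of AUMP tests.
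3. For Poisson sampling, we find the top of the spectrum of $G$ and the Fisher information near $|\rho|=1$, with exact constants.

Several tools are borrowed. The passage from one-dimensional networks to strings, and Dirichlet–Neumann bracketing, are classical; see Faggionato [6]. Logarithmic corrections for random chains whose conductances have a positive density at zero are known in physics (Alexander et al. [1]). Our localization of the likelihood follows the Hellinger approach of Ibragimov and Has'minskii [8]. We do not treat time-varying coefficients or observation noise.

Section 2 introduces the model and states the main results. Section 3 applies them to particular sampling schemes, and Section 4 contains the proofs.

### Notation

The identity matrix is $\mathcal E$, and $\|\cdot\|$ is the operator norm. We write $|\cdot|$ for the Euclidean norm and for the length of an interval, and $|\cdot|_\infty$ for the maximum norm. Constants $C$ are universal unless stated otherwise, and may change from line to line. The level $\alpha\in(0,1)$ is fixed, and $z(\alpha)$ is the upper $\alpha$-quantile of $\mathcal N(0,1)$.

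## 2 Main results

### 2.1 Settings and the likelihood ratio test statistics

Let $W$ be a two-dimensional Wiener process and
$$
X_t=X_0+\mu t+bW_t,\qquad bb^\top=\begin{pmatrix}\sigma_1^2&\rho\sigma_1\sigma_2\\ \rho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix},\qquad 0\le t\le1,
$$
where $\mu\in\mathbb R^2$, $\sigma_1,\sigma_2>0$ and $\rho\in[-1,1]$ are unknown. Any other time horizon reduces to this one by scaling.

The component $X^l$ is observed at times $0=S^l_0<\dots<S^l_{M_l}=1$. These times depend on $n$, an index that we often omit. They are deterministic, or independent of $X$ and conditioned on. We label the components so that $m=M_1-1\le m'=M_2-1$, and we assume $m\ge1$. As in [14], put $I_i^l=(S^l_{i-1},S^l_i]$ and
$$
G=\bigg(\frac{|I_i^1\cap I_j^2|}{|I_i^1|^{1/2}|I_j^2|^{1/2}}\bigg)_{i,j},\qquad \mathfrak I_l=(|I_i^l|^{1/2})_i .
$$

Divide each increment of $X^l$ by $|I_i^l|^{1/2}$. The resulting vector has mean $\mu_l\mathfrak I_l$ and covariance $\sigma_l^2\mathcal E$, and the cross-covariance of the two vectors is $\rho\sigma_1\sigma_2G$. We have $G\mathfrak I_2=\mathfrak I_1$ and $G^\top\mathfrak I_1=\mathfrak I_2$. The singular values of $G$ are therefore
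$$1=s_0\ge s_1\ge\dots\ge s_m\ge0,$$
with $s_0$ belonging to $(\mathfrak I_1,\mathfrak I_2)$. Moreover $s_1>0$, because the values of a Brownian bridge at two interior times are positively correlated.

In the singular bases, coordinate zero is $X_1-X_0$, and it alone involves $\mu$. We remove it, which amounts to considering only procedures that are unchanged by adding a linear drift. The other coordinates form independent centred Gaussian *blocks*
$$
(U_k,V_k)\quad(1\le k\le m),\qquad V_k\quad(m<k\le m'),
$$
with $\operatorname{Var}U_k=\sigma_1^2$, $\operatorname{Var}V_k=\sigma_2^2$ and $\operatorname{Corr}(U_k,V_k)=\rho s_k$.

Write $\vartheta=(\rho,\beta,\gamma)$, where $\beta=\log(\sigma_1/\sigma_2)$ and $\gamma=\log\sigma_2$. Let $\mathbb H_n(\vartheta)$ be the log-likelihood of the blocks on $\Theta=\{\vartheta:|\rho|\le1,\ |\rho|s_1<1\}$. Up to a constant, it is the function $\mathbb H_n^1$ of [14] with the term $k=0$ deleted. For the hypothesis $\rho=\rho_0$, define
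$$
T_n(\rho_0)=2\Big(\sup_{\vartheta\in\Theta}\mathbb H_n(\vartheta)-\sup_{\beta,\gamma}\mathbb H_n(\rho_0,\beta,\gamma)\Big).
$$
If $|\rho_0|<1$, define $T_n^\circ(\rho_0)$ in the same way, with $\Theta$ replaced by
$$\Theta^\circ=\{\vartheta:|\operatorname{artanh}\rho-\operatorname{artanh}\rho_0|\le1\}.$$

Both statistics are *scale invariant*: they do not change when $X^1$ and $X^2$ are multiplied by positive constants. Their null laws depend only on $\rho_0$, $m'$ and $(s_k)$, so exact critical values can be simulated. By the same invariance, we centre all local experiments at $\beta=\gamma=0$.

Finally, set
$$
\mathcal I_n(\rho)=\sum_{k=1}^m\frac{s_k^2}{(1-\rho^2s_k^2)^2},\qquad K_n(\rho)=\sum_{k=1}^m\frac1{1-\rho^2s_k^2},\qquad J_n(\rho)=(1-\rho^2)^2\,\mathcal I_n(\rho).
$$
We call $J_n(\rho)$ the *effective sample size*. It equals $m$ for synchronous observations.

### 2.2 The AUMPI property of the test statistics

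Following [2], a sequence of tests is *asymptotically of level $\alpha$* if the upper limit of its rejection probability is at most $\alpha$ at every local parameter in the null hypothesis. Such a sequence is *AUMP* if, at every local alternative, the lower limit of its power is at least the upper limit of the power of any other such sequence. For a scalar parameter of interest, *AUMPI* means the same among sequences whose limiting power functions are even in that parameter, which is $u_1$ below.

The unrestricted statistic $T_n$ needs one condition.

**Assumption (B1).** There is $B\ge1$ such that $m\ge54$ and $1-s_{54}\le B(1-s_1)$ for all large $n$.

The number 54 is only a convenient constant. Some condition is necessary: if $s_1=1>s_2$, the likelihood is unbounded along $e^\beta=|U_1/V_1|$, $\rho\to\operatorname{sgn}(U_1V_1)$.

Let $\rho_n\in(-1,1)$ and $\vartheta_n=(\rho_n,0,0)$. Let $A_n$ be the lower triangular Cholesky factor of the inverse Fisher information matrix at $\vartheta_n$. Then $\mathcal I_n^*=[A_n]_{11}^{-2}$ is the efficient information for $\rho$.

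**Theorem 2.1.** *Suppose that $J_n(\rho_n)\to\infty$. The sampling schemes are otherwise arbitrary.*

1. *Every compact set of $u\in\mathbb R^3$ eventually satisfies $\vartheta_n+A_nu\in\Theta$. Under $\vartheta_n$, uniformly on such sets,*
$$
\mathbb H_n(\vartheta_n+A_nu)-\mathbb H_n(\vartheta_n)=u^\top Z_n-\tfrac12|u|^2+o_P(1),\qquad Z_n\xrightarrow{d}\mathcal N(0,\mathcal E).\tag{2.1}
$$
2. *Under $\vartheta_n+A_nu$, the statistic $T_n^\circ(\rho_n)$ converges in law to $\chi_1^2$ with noncentrality $u_1^2$. The test $\{T_n^\circ(\rho_n)>z(\alpha/2)^2\}$ is AUMPI, and the one-sided tests based on its signed square root are AUMP.*
3. *Under (B1), assertion 2 also holds for $T_n(\rho_n)$. The maximum likelihood estimator then satisfies $\sqrt{\mathcal I_n^*}(\hat\rho_n-\rho_n)\xrightarrow{d}\mathcal N(0,1)$ under $\vartheta_n$.*

*Conversely, if assertion 1 holds for some invertible matrices $A_n$, then $J_n(\rho_n)\to\infty$.*

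### 2.3 The singular values of $G$ and a string

Near $|\rho|=1$, the size of $J_n$ depends on the singular values close to one. We now express these in terms of the observation times.

Suppose that the components have no common observation time in $(0,1)$. A *switch* is an interval $e=(u,v]$, with $0<u<v<1$, whose endpoints are consecutive among all observation times and belong to different components. With $\tau_e$ its midpoint, define
$$
\nu_n=\sum_{\text{switches }e}\frac2{|e|}\,\delta_{\tau_e}.
$$
For a finite measure $\nu$ on $[0,1]$, let $\kappa_1(\nu)\ge\kappa_2(\nu)\ge\cdots$ be the eigenvalues of the kernel $s\wedge t-st$ on $L^2(\nu)$, padded with zeros. Equivalently, they are the eigenvalues of the form $\int F^2\,\mathrm d\nu$ on $H_0^1(0,1)$, with squared norm $\int(F')^2\,\mathrm dt$. They are the inverse squared frequencies of a string with fixed ends and mass distribution $\nu$. For Lebesgue measure, $\kappa_k=(\pi k)^{-2}$.

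**Theorem 2.2.** *For every sampling scheme without a common observation time in $(0,1)$, we have $s_1<1$ and*
$$
\kappa_k(\nu_n)\le\frac1{1-s_k}\le\kappa_k(\nu_n)+1,\qquad 1\le k\le m.
$$

The masses have a simple interpretation. The two observations at the ends of a switch measure the spread between the prices, with an error whose variance is proportional to $|e|$. Thus $\nu_n$ records the precision with which the spread is observed.

### 2.4 Tests near perfect correlation

Changing the sign of $X^1$ if necessary, we consider $\rho$ near $+1$.

**Assumption (B2).** There is no common observation time in $(0,1)$. For some $c_n>0$ with $m/c_n\to0$, the measures $\nu_n/c_n$ converge weakly on $[0,1]$ to a finite measure $\nu_\infty$ with infinite support.

Write $\kappa_k=\kappa_k(\nu_\infty)$. These numbers are positive and summable. The local parameters are
$$
\vartheta_n(t,y,w)=\Big(1-\frac t{c_n},\ y\sqrt{\frac2{c_n}},\ \frac w{\sqrt{2(m+m')}}\Big),\qquad t\ge0,\quad y,w\in\mathbb R .
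$$
Let $\xi_k,\zeta_k$ be independent standard normal variables, and let $P_{t,y}$ be the law of $(\xi_k,Y_k)_{k\ge1}$, where
$$
Y_k=y\sqrt{\kappa_k}\,\xi_k+\sqrt{1+t\kappa_k}\,\zeta_k .
$$
This has the form of a cointegrating regression with a small random walk in the error, as in [10]. The log-likelihood ratio with respect to $P_{0,0}$ is
$$
\Lambda(t,y)=\frac12\sum_{k\ge1}\Big\{Y_k^2-\frac{(Y_k-y\sqrt{\kappa_k}\xi_k)^2}{1+t\kappa_k}-\log(1+t\kappa_k)\Big\}.
$$
The series converges locally uniformly almost surely, because $\sum\sqrt{\kappa_k}\xi_kY_k$ and $\sum\kappa_k(1+\xi_k^2+Y_k^2)$ converge.

Put $\Lambda^*(t)=\sup_y\Lambda(t,y)$ and $Q(t)=\sum_k\kappa_k\xi_k^2/(1+t\kappa_k)$. For $t>t_0\ge0$, define
$$
\Xi_t=\Lambda^*(t)-\Lambda^*(t_0)-\frac12\log\frac{Q(t)}{Q(t_0)},\qquad \Pi(t)=P_{t,0}(\Xi_t>q_t),
$$
where $q_t$ is the upper $\alpha$-quantile of $\Xi_t$ under $P_{t_0,0}$.

**Theorem 2.3.** *Assume (B2). Then (B1) holds, and $J_n(\rho_n)\to\infty$ if and only if $c_n(1-|\rho_n|)\to\infty$. Moreover:*

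1. *Under $\vartheta=(1,0,0)$, in the topology of uniform convergence on compact sets,*
$$
\mathbb H_n(\vartheta_n(t,y,w))-\mathbb H_n(1,0,0)\xrightarrow{d}\Lambda(t,y)+wZ-\tfrac12w^2,
$$
*where $(\xi,Y)\sim P_{0,0}$ and $Z$ is an independent standard normal variable.*
2. *If $c_n(1-\rho_n)\to t_0<\infty$ and the true correlation $\rho_n'$ satisfies $c_n(1-\rho'_n)\to t<\infty$, then $T_n(\rho_n)$ converges in law to $2(\sup_{t'\ge0}\Lambda^*(t')-\Lambda^*(t_0))$ under $P_{t,0}$.*
3. *The exact level $\alpha$ test of $\rho=1$ based on $T_n(1)$ is consistent against $\rho_n'$ if $c_n(1-\rho_n')\to\infty$. Otherwise no level $\alpha$ test is consistent against $\rho_n'$.*

**Theorem 2.4.** *Assume (B2), and let $c_n(1-\rho_n)\to t_0<\infty$. Consider tests of $\rho=\rho_n$ that are asymptotically of level $\alpha$, against the alternatives $\vartheta_n(t,y,w)$ with $t>t_0$.*

1. *For each $t$, the largest limiting power of a scale invariant sequence of tests is $\Pi(t)$.*
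2. *No sequence of tests, scale invariant or not, is AUMP.*

## 3 Examples of sampling schemes

### 3.1 Deterministic lags

Observe $X^1$ at the times $i/n$, and $X^2$ at the times $(i-\frac12)/n$ and at the endpoints. There are $2n-2$ switches, each of mass $4n$. Hence (B2) holds with $c_n=8n^2$ and Lebesgue measure, and the detection boundary is $1-\rho\asymp n^{-2}$. In the same design, the Hayashi–Yoshida correlation estimator has asymptotic variance $(2-\frac32\rho^2+\frac12\rho^4)/n$ by [4], so its error remains of order $n^{-1/2}$ as $\rho\to1$.

If $X^2$ is instead observed at $i/n+g_i$ with $0<g_i\le1/(2n)$, the masses $2/g_i$ can be chosen freely above $4n$. The other switches have total mass $O(n^2)$. Taking $c_n=n^3$ shows that every finite measure with infinite support occurs in (B2).

### 3.2 Poisson sampling

Let the interior observation times be independent Poisson processes with intensities $n\lambda_1$ and $n\lambda_2$. This is the design simulated in [14].

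**Theorem 3.1.**

1. *With $c_n=4\lambda_1\lambda_2n^2\log n$, the measures $\nu_n/c_n$ converge weakly in probability to Lebesgue measure.*
2. *For integers $1\le k_n=o(n)$,*
$$
1-s_{k_n}=\frac{\pi^2k_n^2}{4\lambda_1\lambda_2\,n^2\log(n/k_n)}\,(1+o_P(1)).
$$
3. *If $|\rho_n|\to1$ and $c_n(1-|\rho_n|)\to\infty$, then*
$$
J_n(\rho_n)=\frac n4\sqrt{\lambda_1\lambda_2(1-\rho_n^2)\log\frac1{1-\rho_n^2}}\;(1+o_P(1)),\qquad \mathcal I_n^*=\frac{2J_n(\rho_n)}{(1-\rho_n^2)^2}\,(1+o_P(1)).
$$

By assertion 1, every subsequence has a further subsequence along which (B2) holds almost surely. In this sense, the results of Section 2 apply conditionally on the observation times and answer the question of the introduction.

**Corollary 3.2.** *Under Poisson sampling, let $\rho_n\in[0,1]$ and $c_n(1-\rho_n)\to t_0\in[0,\infty]$. An AUMP test of $\rho=\rho_n$ against $\rho<\rho_n$ exists if and only if $t_0=\infty$. In that case $T_n(\rho_n)$ is asymptotically $\chi_1^2$ under the null hypothesis. Otherwise its limit is given by Theorem 2.3 with $\kappa_k=(\pi k)^{-2}$. Perfect correlation can be consistently rejected under $\rho_n$ if and only if $(1-\rho_n)\,n^2\log n\to\infty$.*

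## 4 Proofs of the main results

### 4.1 Preparations

We first choose coordinates in which all blocks are uniformly regular, however close their correlations are to $\pm1$. For a centre $\vartheta=(\rho,\beta,\gamma)\in\Theta$ and $h\in\mathbb R^3$, put
$$
\vartheta[h]=\vartheta+\Big(\frac{h_1}{\sqrt{\mathcal I(\rho)}},\frac{h_2}{\sqrt{K(\rho)}},\frac{h_3}{\sqrt{m'}}\Big),\qquad \mathbb L_\vartheta(h)=\mathbb H(\vartheta[h])-\mathbb H(\vartheta).
$$
Let $r_k=\rho s_k$, $\bar r_k=(1-r_k^2)^{1/2}$ and $D_k=\operatorname{diag}(d_{k1},d_{k2},d_{k3})$, where
$$
d_{k1}=\frac{s_k}{\bar r_k^2\sqrt{\mathcal I(\rho)}},\qquad d_{k2}=\frac1{\bar r_k\sqrt{K(\rho)}},\qquad d_{k3}=\frac1{\sqrt{m'}},
$$
and $d_{k1}=d_{k2}=0$ for $k>m$. Then $\sum_kD_k^2=\mathcal E$, so $\sum_k\|D_k\|^2\le3$.

Under $\vartheta$, write $V_k=\sigma_2\xi_k$ and $U_k=\sigma_1(r_k\xi_k+\bar r_k\zeta_k)$ with independent standard normal variables. With $v=D_kh$, the passage to $\vartheta[h]$ changes $(r_k,\beta,\gamma)$ by $(\bar r_k^2v_1,\bar r_kv_2,v_3)$. Hence $\mathbb L_\vartheta(h)=\sum_k\ell_k(D_kh)$, where for $k\le m$, omitting the index,
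$$
\ell(v)=\log p-2v_3-\tfrac12e^{-2v_3}\{(p\zeta+q\xi)^2+\xi^2\}+\tfrac12(\zeta^2+\xi^2),\tag{4.1}
$$
$$
p=\frac{e^{-\bar rv_2}}{\sqrt{1-2rv_1-\bar r^2v_1^2}},\qquad q=\frac{r(e^{-\bar rv_2}-1)/\bar r-\bar rv_1}{\sqrt{1-2rv_1-\bar r^2v_1^2}}.
$$
For $k>m$, we have $\ell(v)=-v_3-\frac12(e^{-2v_3}-1)\xi^2$.

The expression under the square root is the factor by which $1-r^2$ changes. It lies in $[1/2,2]$ when $|v|_\infty\le1/8$. On this cube the formulas therefore make sense even if the first coordinate of $\vartheta[h]$ leaves $[-1,1]$. The derivatives of $\ell$ up to order three are bounded there by $C(1+\zeta^2+\xi^2)$, uniformly in $r$.

For a set $S$ of blocks, let $\Delta_S=\sum_{k\in S}D_k\nabla\ell_k(0)$ and $\Gamma_S=\operatorname{Var}\Delta_S$. We omit $S$ when it contains all blocks.

**Lemma 4.1.** *There is a universal $\epsilon_0\in(0,1/8]$ such that the following hold for every scheme and every centre.*

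1. *The eigenvalues of $\Gamma$ lie in $[4/49,7]$.*
2. *We have $E_\vartheta\sup_{|h|_\infty\le\epsilon_0}e^{2\mathbb L_\vartheta(h)}\le C$, and $E_\vartheta\mathbb L_\vartheta(h)^2\le C|h|^2$ for $|h|_\infty\le\epsilon_0$.*
3. *If $R\ge1$ and $\delta=\max_{k\in S}\|D_k\|\le\epsilon_0/R$, then*
$$
E_\vartheta\sup_{|h|_\infty\le R}\Big|\sum_{k\in S}\ell_k(D_kh)-h^\top\Delta_S+\tfrac12h^\top\Gamma_Sh\Big|\le CR^3\delta .
$$

*Proof.* For $k\le m$, (4.1) gives
$$
\nabla\ell(0)=\big(-r(\zeta^2-1)+\bar r\zeta\xi,\ \ \bar r(\zeta^2-1)+r\zeta\xi,\ \ \zeta^2+\xi^2-2\big)^\top,
$$
whose covariance matrix is
$$
\begin{pmatrix}1+r^2&-r\bar r&-2r\\-r\bar r&1+\bar r^2&2\bar r\\-2r&2\bar r&4\end{pmatrix}.\tag{4.2}
$$
This matrix has trace 7 and determinant 4. A block with $k>m$ contributes $2D_k^2$ to $\Gamma$. Since $\sum D_k^2=\mathcal E$, assertion 1 follows.

Next, $|E\nabla\ell(v)|\le C|v|$. The mean of $\nabla\mathbb L_\vartheta(h)=\sum D_k\nabla\ell_k(D_kh)$ is thus bounded. By the Marcinkiewicz–Zygmund inequality, its centred part has $L^8$ norm at most $C(\sum\|D_k\|^2)^{1/2}$. So $E|\nabla\mathbb L_\vartheta(h)|^8\le C$ for $|h|_\infty\le1/8$, which gives the second bound in assertion 2.

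Also $E\ell(v)\le0$ and $|\ell(v)|\le C|v|(1+\zeta^2+\xi^2)$. The inequality $e^{4\ell}\le1+4\ell+8\ell^2e^{4|\ell|}$ shows that $Ee^{4\ell(v)}\le1+C|v|^2$ for $|v|_\infty\le\epsilon_0$, if $\epsilon_0$ is small enough. By independence, $Ee^{4\mathbb L_\vartheta(h)}\le C$. The Sobolev embedding of $W^{1,4}$ in dimension three, applied to $e^{\mathbb L_\vartheta/2}$, gives
$$
\sup_{|h|_\infty\le\epsilon_0}e^{2\mathbb L_\vartheta}\le C\int_{|h|_\infty\le\epsilon_0}e^{2\mathbb L_\vartheta}(1+|\nabla\mathbb L_\vartheta|^4)\,\mathrm dh .
$$
The Cauchy–Schwarz inequality completes assertion 2.

For assertion 3, use Taylor's formula. The Hessian at zero has mean $-\Gamma_S$, and its $L^2$ distance from the mean is at most $C(\sum_S\|D_k\|^4)^{1/2}\le C\delta$. The supremum of the remainder has mean at most $CR^3\sum_S\|D_k\|^3\le CR^3\delta$. ∎

The next lemma localizes the likelihood both in the LAN case and at the boundary.

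**Lemma 4.2.** *Let $\vartheta_0=(\rho_0,0,0)\in\Theta$ and $\mathsf L(\vartheta)=\exp(\mathbb H(\vartheta)-\mathbb H(\vartheta_0))$. Suppose that either*

- *(a) $m\ge54$, $1-s_{54}\le B(1-s_1)$ and $\Theta'=\Theta$; or*
- *(b) $J(\rho_0)\ge9$ and $\Theta'=\Theta^\circ$, in which case we set $B=1$.*

*Then $E_{\vartheta_0}\sup_{\Theta'}\mathsf L^{2/3}\le C_B$, and*
$$
E_{\vartheta_0}\sup\{\mathsf L(\vartheta_0[h])^{2/3}:\ \vartheta_0[h]\in\Theta',\ |h|_\infty>R\}\le\varepsilon_B(R).
$$
*Here $C_B$ and the function $\varepsilon_B$ depend only on $B$, and $\varepsilon_B(R)\to0$ as $R\to\infty$.*

*Proof.* We cover $\Theta'$ by small cells and bound the contribution of each cell by a Hellinger affinity.

*Step 1: one cell.* The cell with centre $\vartheta$ is $\{\vartheta[h]:|h|_\infty\le\epsilon_0\}$. The supremum of $\mathsf L$ on it is $\mathsf L(\vartheta)\mathsf S$, where $\mathsf S=\sup_{|h|_\infty\le\epsilon_0}e^{\mathbb L_\vartheta(h)}$. Let $\mathsf A(\vartheta)=E_{\vartheta_0}\mathsf L(\vartheta)^{1/2}$. Hölder's inequality and Lemma 4.1 give
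$$
E_{\vartheta_0}(\mathsf L(\vartheta)\mathsf S)^{2/3}\le\mathsf A(\vartheta)^{2/3}(E_\vartheta\mathsf S^2)^{1/3}\le C\mathsf A(\vartheta)^{2/3}.\tag{4.3}
$$

*Step 2: the affinity.* Put $z_k=\operatorname{artanh}(\rho s_k)$, $z_k^0=\operatorname{artanh}(\rho_0s_k)$, and
$$
x_k=|z_k-z_k^0|=\Big|\int_{\rho_0}^\rho\frac{s_k\,\mathrm dr}{1-r^2s_k^2}\Big|,\qquad H=\sum_{k\le m}\log\cosh\frac{x_k}2 .
$$
The sequence $(x_k)$ is nonincreasing. Two centred normal laws with covariances $\Sigma,\Sigma_0$ have affinity $(\det\Sigma\det\Sigma_0)^{1/4}\det(\frac{\Sigma+\Sigma_0}2)^{-1/2}$. Expand the last determinant and use $\det\Sigma+\det\Sigma_0\ge2(\det\Sigma\det\Sigma_0)^{1/2}$ to obtain
$$
\mathsf A(\vartheta)\le\prod_{k\le m}\Big(\cosh^2\frac{x_k}2+\sinh^2\frac\beta2\,\cosh z_k\cosh z_k^0\Big)^{-1/2}.
$$
Since $\cosh z_k\ge e^{-x_1}\cosh z_k^0$, for any numbers $0\le g_k\le\cosh^2z_k^0$ we have
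$$
\mathsf A\le e^{-H},\qquad \mathsf A\le\prod_{k\le m}\big(1+\tfrac14\beta^2e^{-x_1}g_k\big)^{-1/2},\qquad \mathsf A\le(\cosh\gamma)^{-m'/2}.\tag{4.4}
$$
The last bound is the affinity of the marginal laws of $(V_k)$.

In case (a), take $g_k=\min(\cosh^2z_k^0,\cosh^2z_{54}^0)$, and note that $1-\rho_0^2s_{54}^2\le B(1-\rho_0^2s_1^2)$. In case (b), take $g_k=\cosh^2z_k^0\le(1-\rho_0^2)^{-1}$, and note that $(1-\rho_0^2)K(\rho_0)\ge J(\rho_0)$. In both cases, $g=\frac19\sum g_k$ satisfies $g\ge\max g_k$ and $g\ge K(\rho_0)/(9B)$.

By concavity, $\sum_k\log(1+ag_k)\ge9\log(1+ag)$ for $a\ge0$. Multiplying the three bounds in (4.4), each raised to the power $2/9$, gives
$$
\mathsf A(\vartheta)^{2/3}\le e^{-2H/9}\Big(1+\frac{\beta^2e^{-x_1}K(\rho_0)}{36B}\Big)^{-1}(\cosh\gamma)^{-m'/9}.\tag{4.5}
$$
On $\Theta'$ we also have
$$
3x_1\le H/9+C_B.\tag{4.6}
$$
In case (b), this follows from $x_1\le1$. In case (a), $H\ge27x_{54}-54\log2$ and
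$$x_1-x_{54}\le2(\operatorname{artanh}s_1-\operatorname{artanh}s_{54})\le\log(2B).$$
If $s_1=1$, then $s_{54}=1$ and simply $x_1=x_{54}$.

*Step 3: summation.* Starting from $\rho^{(0)}=\rho_0$, move outwards in both directions by
$$\rho^{(j\pm1)}=\rho^{(j)}\pm\epsilon_0\,\mathcal I(\rho^{(j)})^{-1/2}\qquad(\pm j\ge0),$$
as long as these points stay in the range of $\rho$ allowed by $\Theta'$. The cells with centres
$$
\big(\rho^{(j)},\ \epsilon_0i\,K(\rho^{(j)})^{-1/2},\ \epsilon_0l\,(m')^{-1/2}\big),\qquad i,l\in\mathbb Z,
$$
cover $\Theta'$.

During one step, each $1-\rho^2s_k^2$ changes by a factor in $[1/2,2]$. Hence $z_k$ moves by at least $\epsilon_0d_{k1}/2$, and the vector $(z_k)$ moves by at least $\epsilon_0/2$ in norm. All coordinates move in the same direction, so $|x|^2\ge|j|\epsilon_0^2/4$ at $\rho^{(j)}$.

The function $a\mapsto\log\cosh\sqrt a$ is concave and vanishes at zero, so it is subadditive. At the centre indexed by $(j,i,l)$, this gives
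$$e^H\ge\cosh(\epsilon_0\sqrt{|j|}/4),\qquad(\cosh\gamma)^{m'}\ge\cosh(\epsilon_0l).$$
Moreover $K(\rho^{(j)})\le e^{2x_1}K(\rho_0)$, so the middle factor in (4.5) is at most $C_Be^{3x_1}/(1+i^2)$. By (4.3) and (4.6), the cell contributes at most
$$
C_B\,\{\cosh(\epsilon_0\sqrt{|j|}/4)\cosh(\epsilon_0l)\}^{-1/9}(1+i^2)^{-1},
$$
which is summable over $\mathbb Z^3$.

Finally, $\mathcal I$ and $K$ change by at most a factor 4 in each step. The cells with $|j|,|i|,|l|\le N$ therefore lie in $\{\vartheta_0[h]:|h|_\infty\le R_N\}$, where $R_N$ depends only on $N$. Both assertions follow. ∎

We also use the following standard fact (cf. [18, Theorem 15.1]). If the log-likelihood ratio processes converge in law, uniformly on compact sets, to those of a limit experiment with mutually equivalent laws, then every sequence of tests has a subsequence whose power functions converge pointwise to the power function of a test in the limit experiment. It follows from joint tightness and Le Cam's third lemma.

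### 4.2 Proof of Theorem 2.1

Take $\vartheta_n$ as the centre. We have $(1-\rho^2)/(1-\rho^2s_k^2)\le1$ and $m'\ge(1-\rho^2)K\ge J$, whence $\max_k\|D_k\|^2\le1/J_n(\rho_n)\to0$. For bounded $h$, the change in $\rho$ is $o(1-\rho_n^2)$, so eventually $\vartheta_n[h]\in\Theta^\circ$.

The displacement $A_nu$ corresponds to $h=\tilde A_nu$, where $\tilde A_n$ is the lower Cholesky factor of $\Gamma^{-1}$. By Lemma 4.1, $\tilde A_n$ and its inverse are bounded, and the expansion (2.1) holds with $Z_n=\tilde A_n^\top\Delta$. This vector has covariance $\mathcal E$. It is asymptotically normal by Lyapunov's theorem, since $\sum\|D_k\|^3\to0$.

By Lemma 4.2, the suprema defining $T_n^\circ$, and those defining $T_n$ under (B1), are attained at $u=O_P(1)$ with probability tending to one. Since $A_n$ is lower triangular, the null hypothesis is $u_1=0$. By (2.1), the statistics equal $Z_{n,1}^2+o_P(1)$. Their signed roots, and $\sqrt{\mathcal I_n^*}(\hat\rho_n-\rho_n)$ under (B1), equal $Z_{n,1}+o_P(1)$. Le Cam's third lemma gives the limit laws.

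Every limiting power function is that of a test in the experiment $\mathcal N(u,\mathcal E)$. With $(u_2,u_3)$ fixed, this is a normal location model in $u_1$. There the one-sided normal tests are uniformly most powerful, and the two-sided test is uniformly most powerful among tests with even power functions. Our tests attain these bounds.

For the converse, choose unit vectors $u_n$ with $A_nu_n=(\epsilon_n,0,0)$. For every real $R$, we eventually have $\rho_n+R\epsilon_n\in[-1,1]$, so $\epsilon_n=o(1-\rho_n^2)$. If $J_n(\rho_n)$ were bounded along a subsequence, then $\epsilon_n^2\mathcal I_n(\rho_n)\to0$ along it. By Lemma 4.1(2), the left-hand side of (2.1) at $u_n$ would tend to zero in probability. This contradicts its limit law $\mathcal N(-\frac12,1)$. ∎

### 4.3 Proof of Theorem 2.2

Form a graph whose vertices are the $M_1+M_2$ observation intervals. Join $I_i^1$ and $I_j^2$ by the edge $e=I_i^1\cap I_j^2$ whenever this set is nonempty. There are $M_1+M_2-1$ edges, and edges that are consecutive in time share a vertex. The graph is therefore a tree.

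Give each vertex its length as weight, and let $\mathcal L$ be the operator on the weighted $\ell^2$ space with quadratic form
$$
\langle f,\mathcal Lf\rangle=\sum_{i,j}|I_i^1\cap I_j^2|\,\{f(I_i^1)-f(I_j^2)\}^2 .
$$
In the natural orthonormal basis, $\mathcal L=\mathcal E-\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$. Its kernel consists of the constants, so $s_1<1$. Let $P$ be the projection onto the orthogonal complement of the constants. On the range of $P$, the $k$th largest eigenvalue of $\mathcal L^{-1}$ is $1/(1-s_k)$ for $k\le m$.

For each edge $e$, let $\mathcal C_e$ be one of the two components left after deleting $e$, and put $\varphi_e=|e|^{-1/2}P1_{\mathcal C_e}$. This function changes value only across $e$. The $\varphi_e$ thus form a basis of the range of $P$ that is orthonormal for the form of $\mathcal L$. Consequently
$$
\mathcal L^{-1}=\sum_e\varphi_e\otimes\varphi_e .\tag{4.7}
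$$

If $e$ is not a switch, it is itself an observation interval, and this interval is a leaf of weight $|e|$. Take $\mathcal C_e$ to be that leaf. The corresponding functions $|e|^{-1/2}1_{\mathcal C_e}$ are orthonormal. These edges therefore contribute to (4.7) an operator between $0$ and $\mathcal E$.

If $e=(u,v]$ is a switch, take $\mathcal C_e$ to be the earlier component. It consists of the intervals of one process that cover $(0,u]$ and those of the other that cover $(0,v]$. Its weight is $u+v=2\tau_e$. These sets are nested, and the total weight is 2. Hence
$$
\langle\varphi_e,\varphi_{e'}\rangle=\sqrt{\frac2{|e|}}\sqrt{\frac2{|e'|}}\,(\tau_e\wedge\tau_{e'}-\tau_e\tau_{e'}).
$$
The switches thus contribute an operator whose nonzero eigenvalues are the nonzero $\kappa_k(\nu_n)$. Weyl's inequality completes the proof. ∎

### 4.4 Proofs of Theorems 2.3 and 2.4

We need the continuity of the string spectrum; compare [6, Theorem 2.1].

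**Lemma 4.3.** *The map $\nu\mapsto(\kappa_k(\nu))_k$ is continuous from the weak topology to $\ell^1$.*

*Proof.* The unit ball of $H_0^1$ is relatively compact in $C[0,1]$. Weak convergence of measures therefore gives norm convergence of the forms $\int F^2\,\mathrm d\nu$, and so convergence of each eigenvalue. The traces $\int t(1-t)\,\mathrm d\nu$ also converge. Apply Scheffé's lemma. ∎

**Proof of Theorem 2.3.** There are at most $2m$ switches, so (B2) forces $m\to\infty$. Theorem 2.2, Lemma 4.3 and $m/c_n\to0$ give
$$
\Big(\frac{1_{\{k\le m\}}}{c_n(1-s_k)}\Big)_k\longrightarrow(\kappa_k)_k\quad\text{in }\ell^1.\tag{4.8}
$$
This implies (B1). With $\epsilon=1-|\rho|$ and $\omega_k=s_k/(1-s_k)$, we have
$$
J_n(\rho)=\sum_{k\le m}\phi_k^2,\qquad \phi_k=\frac{(1-\rho^2)s_k}{1-\rho^2s_k^2}=\frac{1+|\rho|}{1+|\rho|s_k}\cdot\frac{\epsilon\omega_k}{1+\epsilon\omega_k}\le\min\{1,2\epsilon\kappa_k(\nu_n)\}.\tag{4.9}
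$$
If $c_n\epsilon\to\infty$, every fixed $\phi_k$ tends to one. If $c_n\epsilon$ is bounded along a subsequence, so is $J_n$. This proves the equivalence.

*Assertion 1.* Take $(1,0,0)$ as the centre and put $Y_k=\zeta_k$. By (4.8),
$$\mathcal I_n(1)\sim\tfrac14c_n^2\sum_k\kappa_k^2,\qquad K_n(1)\sim\tfrac12c_n\sum_k\kappa_k.$$
So $(-t,y,w)$ and $h$ differ by factors that are bounded away from zero and infinity. For fixed $k$, the coefficients in (4.1) satisfy, locally uniformly,
$$
p=e^{-\beta}\sqrt{\frac{1-s_k^2}{1-\rho^2s_k^2}}\to\frac1{\sqrt{1+t\kappa_k}},\qquad q=\frac{s_k(e^{-\beta}-\rho)}{\sqrt{1-\rho^2s_k^2}}\to-\frac{y\sqrt{\kappa_k}}{\sqrt{1+t\kappa_k}},
$$
while $v_3\to0$. The contribution of block $k$ thus tends to the $k$th term of $\Lambda(t,y)$.

Apply Lemma 4.1(3) to $S=\{k>k_0\}$, letting first $n\to\infty$ and then $k_0\to\infty$. By (4.8), $\sum_S(d_{k1}^2+d_{k2}^2)\to0$. The remainder and all terms containing $h_1$ or $h_2$ therefore vanish. The terms in $h_3$ converge to $wZ-w^2/2$ by the central limit theorem, and they are independent of the first $k_0$ blocks.

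*Assertion 2.* By Lemma 4.2(a), the suprema of the likelihood ratio that enter $T_n(\rho_n)$ are tight. They are also approximated in probability, uniformly in $n$, by suprema over compact sets. Hence, under $(1,0,0)$, the statistic converges jointly with the likelihood process to the stated functional; the term $Z^2/2$ cancels. Le Cam's third lemma and scale invariance give the assertion.

*Assertion 3.* By assertion 2, the critical values are bounded. Suppose that $c_n(1-\rho_n')\to\infty$, and take $(\rho_n',0,0)$ as the centre. Since $1-\rho^2s^2\le2\{(1-\rho)+(1-s)\}$, every parameter with $\rho=1$ has
$$
h_1^2=(1-\rho_n')^2\mathcal I_n(\rho_n')\ge\sum_{k\le m}\frac{s_k^2}4\Big(\frac{1-\rho_n'}{(1-\rho_n')+(1-s_k)}\Big)^2\to\infty .
$$
By Lemma 4.2(a), $\sup_{\rho=1}\mathsf L\to0$ in probability, whereas $\sup_\Theta\mathsf L\ge1$. Thus $T_n(1)\to\infty$.

Otherwise $c_n(1-\rho_n')$ has a finite limit along a subsequence. There assertion 1 gives mutual contiguity with $\rho=1$, which excludes consistency at level $\alpha<1$. ∎

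**Proof of Theorem 2.4.** We identify the best invariant tests in the limit experiment, show that their power is attainable, and then show that they depend on the alternative.

*Step 1: invariant tests.* Let $\bar\xi=(\sqrt{\kappa_k}\xi_k)_k\in\ell^2$, $\hat y=\langle Y,\bar\xi\rangle/|\bar\xi|^2$ and $\tilde Y=Y-\hat y\bar\xi$. Inner products with $Y$ are understood as almost surely convergent series. Under $P_{t,y}$, the law of $(\xi,\tilde Y,\hat y-y)$ does not depend on $y$.

Under $P_{0,0}$, the variable $\hat y$ is conditionally nondegenerate normal given $(\xi,\tilde Y)$, and all the laws $P_{t,y}$ are equivalent. So $P_{t,y}$ has a density of the form $p_t(\xi,\tilde Y,\hat y-y)$ with respect to the product of the $P_{0,0}$-law of $(\xi,\tilde Y)$ and Lebesgue measure. Integrating out $\hat y$ is then the same as integrating over $y$. The log-likelihood ratio of $(\xi,\tilde Y)$ between $t$ and $t_0$ is therefore
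$$
\log\int e^{\Lambda(t,y)}\,\mathrm dy-\log\int e^{\Lambda(t_0,y)}\,\mathrm dy=\Xi_t .
$$

Given $\xi$, diagonalize the compression of $\operatorname{diag}(\kappa_k)$ to $\bar\xi^\perp$. Its eigenvalues $\tilde\kappa_j$ are positive and summable. The corresponding coordinates $\tilde Y_j$ are independent $\mathcal N(0,1+t\tilde\kappa_j)$, and they determine $\tilde Y$. Hence also
$$
\Xi_t=\frac12\sum_j\frac{(t-t_0)\tilde\kappa_j\,\tilde Y_j^2}{(1+t\tilde\kappa_j)(1+t_0\tilde\kappa_j)}-\frac12\sum_j\log\frac{1+t\tilde\kappa_j}{1+t_0\tilde\kappa_j}.\tag{4.10}
$$
In particular, $\Xi_t$ has a continuous law. By the Neyman–Pearson lemma, $1_{\{\Xi_t>q_t\}}$ is the almost surely unique most powerful level $\alpha$ test against $t$ based on $(\xi,\tilde Y)$.

*Step 2: attainment.* Put $Q_n(\rho)=\sum_{k\le m}V_k^2/(1-\rho s_k)$ and
$$
\Psi_n(\rho)=\sup_{\beta,\gamma}\mathbb H_n(\rho,\beta,\gamma)-\tfrac12\log Q_n(\rho).
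$$
By (4.8), $Q_n(1-t/c_n)/c_n\to Q(t)$ in probability under $(1,0,0)$, locally uniformly in $t$. As in the preceding proof, the scale invariant statistic $\Psi_n(1-t/c_n)-\Psi_n(\rho_n)$ converges to $\Xi_t$, jointly with the likelihood process. Rejecting when it exceeds $q_t$ gives asymptotic level $\alpha$, and limiting power $\Pi(t)$ at $(t,y,w)$ for all $y$ and $w$.

*Step 3: the upper bound.* Take any sequence of tests of asymptotic level $\alpha$. Along a subsequence, its powers at $w=0$ converge to those of a test $\psi(\xi,\tilde Y,\hat y)$ with $E_{t_0,y}\psi\le\alpha$ for all $y$. We use the Hunt–Stein averaging argument [11]. For $\psi_R=(2R)^{-1}\int_{-R}^R\psi(\xi,\tilde Y,y)\,\mathrm dy$,
$$
\Big|E_{t,0}\psi_R-\frac1{2R}\int_{-R}^RE_{t,y}\psi\,\mathrm dy\Big|\le E_{t,0}\min(1,|\hat y|/R)\to0\qquad(R\to\infty).
$$
A weak-$*$ limit point $\bar\psi$ of $(\psi_R)$ is thus a level $\alpha$ test based on $(\xi,\tilde Y)$, and
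$$
\inf_yE_{t,y}\psi\le E_{t,0}\bar\psi\le\Pi(t)\qquad(t>t_0).\tag{4.11}
$$
The power of a scale invariant sequence does not depend on $(y,w)$. This proves assertion 1.

*Step 4: nonexistence.* If the sequence were AUMP, Step 2 would force equality in (4.11) for every $t>t_0$. By uniqueness, the events $\{\Xi_{t_1}\le q_{t_1}\}$ and $\{\Xi_{t_2}\le q_{t_2}\}$ would agree almost surely for $t_0<t_1<t_2$.

Given $\xi$, these events are closed convex subsets of the Hilbert space $\{x:\sum\tilde\kappa_jx_j^2<\infty\}$, in which the Gaussian law of $(\tilde Y_j)$ has full support. Since $\alpha<1$, the first set is an ellipsoid with nonempty interior for a set of $\xi$ of positive probability.

The ratio of the coefficients of $\tilde Y_j^2$ in (4.10) for $t_1$ and $t_2$ is proportional to $(1+t_2\tilde\kappa_j)/(1+t_1\tilde\kappa_j)$. This is not constant in $j$, so the two sets differ. Their symmetric difference then contains a nonempty open set and has positive probability, which is a contradiction. ∎

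### 4.5 Proof of Theorem 3.1

Constants may now depend on $\lambda_1$ and $\lambda_2$. For $x\ge2$, put
$$
N_n(x)=\#\{k:\kappa_k(\nu_n)>x\},\qquad \mathsf M=2\lambda_1\lambda_2n^2\log x,\qquad \bar N_n(x)=\frac1\pi\sqrt{\frac{\mathsf M}x}.
$$
The total mass of $\nu_n$ has infinite mean, so we truncate. Let $\nu^x$ be the part of $\nu_n$ that comes from switches of length at least $\delta=1/(n\sqrt x)$, and let $\mathsf R$ be the number of discarded switches.

**Lemma 4.4.** *We have $E\mathsf R\le Cn/\sqrt x$. For every interval $A\subset[0,1]$,*
$$
E\nu^x(A)\le C\mathsf M|A|,\qquad \frac{\operatorname{Var}\nu^x(A)}{(\mathsf M|A|)^2}\le\frac C{|A|\,\bar N_n(x)(\log x)^{3/2}}.
$$
*Moreover, $E\nu^x(A)/(\mathsf M|A|)\to1$ as $x\to\infty$ and $n|A|\to\infty$, uniformly in the position of $A$.*

*Proof.* By the Mecke formula, switches with midpoint $\tau$ and length $g<2\min(\tau,1-\tau)$ have intensity
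$$2\lambda_1\lambda_2n^2e^{-n(\lambda_1+\lambda_2)g}\,\mathrm d\tau\,\mathrm dg.$$
This gives the bound on $E\mathsf R$. The integral of $(2/g)e^{-n(\lambda_1+\lambda_2)g}$ equals $\log x+O(1)$ both over $[\delta,2/n]$ and over $[\delta,\infty)$. This gives the statements on the mean.

In the second moment, two switches with disjoint closures have the product intensity, and distinct switches cannot overlap. Such pairs contribute at most the squared mean. A switch paired with itself contributes at most $Cn^2|A|/\delta$, and pairs sharing an endpoint contribute at most $Cn^3|A|(\log x)^2$. Hence $\operatorname{Var}\nu^x(A)\le Cn^3\sqrt x\,|A|$, which is the stated bound. ∎

**Lemma 4.5.** *For all $x\ge2$, $EN_n(x)\le C\bar N_n(x)$. If $x_n\to\infty$ and $\bar N_n(x_n)\to\infty$, then $N_n(x_n)/\bar N_n(x_n)\to1$ in probability.*

*Proof.* Divide $[0,1]$ into $L$ equal intervals $A_i$. Let $N^{(i)}$ count the eigenvalues greater than $x$ of the form $\int F^2\,\mathrm d\nu^x$ on $H_0^1(A_i)$. The direct sum of these spaces has codimension $L-1$ in $H_0^1(0,1)$, and the discarded form has rank $\mathsf R$. The min–max principle and a trace bound give
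$$
0\le N_n(x)-\sum_iN^{(i)}\le L-1+\mathsf R,\qquad N^{(i)}\le\frac{\nu^x(A_i)}{4Lx}.\tag{4.12}
$$
Taking $L=\lceil\bar N_n(x)\rceil$ and using Lemma 4.4 proves the first claim.

For the second, fix a noninteger $R>1$ and take $L=\lceil\bar N_n(x_n)/R\rceil=o(n)$. Restrict $L\nu^{x_n}/\mathsf M$ to $A_i$ and map it affinely to $[0,1]$. By Lemma 4.4, the resulting measure converges weakly in probability to Lebesgue measure, uniformly in $i$. By Lemma 4.3, for each fixed $k$, the $k$th eigenvalue on $A_i$ is
$$\mathsf M(\pi kL)^{-2}(1+o_P(1))=x_n(R/k)^2(1+o_P(1)).$$
Thus $N^{(i)}\to\lfloor R\rfloor$ in probability, uniformly in $i$. The second moments are bounded by (4.12) and Lemma 4.4, so the convergence also holds in $L^1$.

It follows that $\sum_iN^{(i)}/\bar N_n(x_n)\to\lfloor R\rfloor/R$ in probability. The error in (4.12), divided by $\bar N_n(x_n)$, is at most $1/R+o_P(1)$. Let $R\to\infty$. ∎

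**Proof of Theorem 3.1.** *Assertion 1.* Take $x=n^2\log n$ in Lemma 4.4. Then $E\mathsf R\to0$, $\mathsf M\sim c_n$, and $\bar N_n(x)$ has a positive finite limit. Hence $\nu_n(A)/c_n\to|A|$ in probability for every interval $A$.

*Assertion 2.* By passing to subsequences, we may assume that $k_n$ is constant or tends to infinity. The first case follows from assertion 1 and (4.8). In the second, put
$$x_n=4\lambda_1\lambda_2n^2\log(n/k_n)/(\pi k_n)^2.$$
Then $\bar N_n(ax_n)\sim k_n/\sqrt a$ for each $a>0$. Lemma 4.5 gives $\kappa_{k_n}(\nu_n)/x_n\to1$ in probability, and Theorem 2.2 applies.

*Assertion 3.* Put $\epsilon=1-|\rho_n|$ and $\bar N=\bar N_n(1/\epsilon)$. The assumptions imply $\bar N\to\infty$ and $\bar N=o(n)$. Fix $a\in(0,1)$. By (4.9), the indices with $\epsilon\kappa_k(\nu_n)\le a$ contribute to $\sum\phi_k$, and hence to $\sum\phi_k^2$, at most
$$
4\epsilon m+2\epsilon\int_2^{a/\epsilon}N_n(x)\,\mathrm dx .
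$$
By Lemma 4.5, the mean of this expression is at most $(C\sqrt a+o(1))\bar N$.

For the other indices, (4.9) and Theorem 2.2 give $\phi_k=f(\epsilon\kappa_k(\nu_n))(1+o(1))$ uniformly, where $f(v)=v/(1+v)$. Also $N_n(v/\epsilon)/\bar N\to v^{-1/2}$ in probability for every $v>0$. Letting $a\to0$, we obtain
$$
\frac1{\bar N}\sum_k\phi_k^j\xrightarrow{P}\frac12\int_0^\infty f(v)^jv^{-3/2}\,\mathrm dv=\begin{cases}\pi/2,&j=1,\\ \pi/4,&j=2.\end{cases}\tag{4.13}
$$
Since $1-\rho_n^2\sim2\epsilon$, the case $j=2$ is the formula for $J_n$.

Finally, $d_{k1}=\phi_k/\sqrt{J_n}$ and $\bar r_kd_{k2}=K_n^{-1/2}\le m^{-1/2}$. By (4.2), (4.13) and $m/n\to\min(\lambda_1,\lambda_2)$ in probability,
$$
0\le2-[\Gamma]_{11}\le(1-\rho_n^2)\frac{\sum\phi_k}{J_n}\xrightarrow{P}0,\qquad |[\Gamma]_{12}|+|[\Gamma]_{13}|\le\frac{3\sum\phi_k}{\sqrt{mJ_n}}\xrightarrow{P}0 .
$$
With Lemma 4.1(1), this yields $\mathcal I_n^*/\mathcal I_n(\rho_n)=1/[\Gamma^{-1}]_{11}\to2$ in probability. ∎
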